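\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}:}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}:}
\newcommand{\done}{\hfill$\square$\medskip}

\title{A Roberts Theorem for the Assignment Problem\\ with Arbitrarily Small Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which deterministic assignment rules can be implemented in dominant strategies when each of $n$ buyers privately knows his valuations and the costs that other matches impose on his own. Suppose that every buyer must be assigned, that there are at least three objects, and that valuations are unbounded. Then, however small the bound on externality costs, every implementable onto rule is an affine maximizer, that is, a weighted VCG rule. Without externalities this is false. For bounded valuations and externalities, at least four objects and no seller costs, we find the exact worst-case surplus loss below which every implementable rule that assigns all buyers is an affine maximizer. It is $\lceil n/2\rceil$ times the range of one buyer's payoff. If buyers may be left unassigned, valuations are unbounded and there are at least three objects, then implementable rules with bounded loss are affine maximizers among the winners once the losers and their reports are fixed.
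\end{abstract}

\section{Introduction}

Consider an authority that must give each of several firms a band of spectrum, or each of several airlines a gate. If a firm cares only about its own band, the authority has many ways to make honesty a dominant strategy. It can run a VCG auction. It can also hand out provisional licenses and let the firms exchange them by top trading cycles, with no money at all. Now suppose that each firm suffers a little interference from each of the other assignments, and that only the firm knows how much. Which of these procedures can be adapted?

\citet{dmp}, henceforth DMP, formulate an assignment problem with externalities of exactly this kind. Their mechanism first elicits signals about a common state and publishes the posterior. It then applies VCG to the private values problem that remains. Their buyers hold no beliefs about one another's valuations and externality costs, and this is why the second stage is built on dominant strategies. DMP show that VCG serves the purpose. We ask what else would.

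For deterministic rules, the answer is very little. Suppose that valuations are unbounded, that there are at least three objects, and that the rule always assigns every buyer and can produce every such assignment. Theorem 1 shows that the rule must maximize a weighted sum of the buyers' payoffs plus a constant attached to each assignment. This holds for every positive bound on the externality costs, so the set of implementable rules collapses as soon as the bound is not zero. One consequence, in the same setting, concerns buyers who already own the objects. Without externalities they can trade voluntarily at no cost to the authority. With arbitrarily small externalities, every onto, voluntary, dominant strategy mechanism has an unbounded deficit.

Two features of the DMP model leave room for other rules, and we examine both. The first is a known upper bound on valuations. For rules that assign every buyer, with at least four objects and no seller costs, Theorem 2 gives the exact price of leaving the affine class. The worst-case loss of surplus must be at least $\lceil n/2\rceil/n$ times the loss from ignoring the reports altogether, and this fraction cannot be raised. The second feature is that an unassigned buyer suffers no externality. His report can then be used to steer the assignment of the others. Theorem 3 shows that, with unbounded valuations, at least three objects and bounded loss, only the losers' reports can be used in this way.

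\section{Related Work}

\citet{leonard} and \citet{dg} study the VCG outcome in the assignment problem without externalities. In that problem VCG has many competitors. Top trading cycles \citep{ss,roth} is one. \citet{miyagawa} and \citet{pu} characterize large families of related mechanisms, with and without transfers.

\citet{roberts} proved that, when valuations over a finite set of at least three outcomes are unrestricted, every implementable onto rule is an affine maximizer. His theorem is a special case of Theorem 1. It does not apply to our domain. With $n$ objects, a buyer has order $n^3$ parameters for $n!$ outcomes, and he is nearly indifferent among the outcomes that give him the same object. The extensions closest to ours use additional axioms or richer preferences. \citet{lmn} impose an independence condition in combinatorial auctions. \citet{cmt} treat rich spaces of valuations, such as all continuous functions. \citet{ns} allow selfish valuations, but assume non-bossiness and a rich continuum of allocations. \citet{ms} obtain weighted welfare maximization on full-dimensional open boxes under neutrality, and present an example in which Roberts' conclusion fails on a bounded box. Theorem 2 replaces neutrality by a sharp quantitative condition on surplus, on a domain that is in general not full-dimensional.

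\citet{psz} also study robustness to vanishing externalities. They model these as secondary goals that break ties, and show that robustness amounts to non-bossiness. Externalities of small but positive size are more demanding. Top trading cycles is non-bossy, and Theorem 1 excludes it.

Our proofs borrow Roberts' positive association of differences and his device of replacing a rule by a choice correspondence; see also \citet{ms}. The idea that a tie among three outcomes forces linearity goes back to Roberts as well. We also use the theorem of \citet{sy}. The new difficulty is that small externalities do not let us isolate a chosen pair or triple of outcomes. We therefore analyze whichever outcomes happen to be tied, through the faces of their convex hull.

\section{Preliminaries}

\subsection{Matchings, Types and Payoffs}

For a finite set $K$, let $\Delta(K)$ be the set of probability vectors on $K$. The set of buyers is $N=\{1,\dots,n\}$ and there are $m$ objects, where $2\le n\le m$. A matching is an $n\times m$ array $z$ of zeros and ones whose row and column sums are at most one. We write $z(i)=j$ if $z_{ij}=1$. Let $Z$ be the set of matchings. For $I\subseteq N$, let $Z_I$ be the set of matchings that assign every buyer in $I$. The members of $Z_N$ are called \emph{full}.

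A type $\tau_i=(u_i,c_i)$ lists a valuation $u_{ij}$ for each object $j$, and a cost $c_{ij}^{pq}$ that $i$ bears when he holds $j$ and buyer $p\ne i$ holds $q\ne j$. His payoff from $z$ and a transfer $x_i$ is $g_i(z;\tau_i)+x_i$, where
\[
g_i(z;\tau_i)=\sum_j\Big[u_{ij}-\sum_{p\ne i}\sum_{q\ne j}c_{ij}^{pq}z_{pq}\Big]z_{ij}.
\]
Each externality cost ranges over $(0,\varepsilon)$, where $0<\varepsilon\le\infty$. Valuations are \emph{unbounded} if each $u_{ij}$ ranges over $\R$, and \emph{bounded} if each ranges over $(0,M)$ with $M<\infty$. In either case the type space $\cT_i$ is a product of open intervals. Let $\cT=\prod_i\cT_i$.

\subsection{Informational Assumptions}

Only buyer $i$ knows $\tau_i$, and we specify no beliefs about types. This is the second stage of DMP after honest first-stage reports, with $\tau_i$ the expectation of $i$'s state-dependent parameters under the posted posterior. Our results apply to each posterior separately.

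DMP also have publicly known seller costs, which we set to zero. This matters only for Theorem 2. With unbounded valuations, the costs can be subtracted from the $u_{ij}$ without changing $\cT$.

\subsection{The implementation problem}

A \emph{rule} is a map $f:\cT\to Z$. In particular, rules are deterministic.

\head{Definition 1} Transfers $x_i:\cT\to\R$ \emph{implement} $f$ if, for all $i$, $\tau$ and $\tau_i'$,
\[
g_i(f(\tau);\tau_i)+x_i(\tau)\ge g_i(f(\tau_i',\tau_{-i});\tau_i)+x_i(\tau_i',\tau_{-i}).
\]
The rule is \emph{implementable} if such transfers exist.

\medskip
Adding two of these inequalities shows that an implementable rule is \emph{monotone}: if $f(\tau)=z$ and $f(\tau_i',\tau_{-i})=y$, then
\begin{equation}\label{mon}
g_i(y;\tau_i')-g_i(y;\tau_i)\ge g_i(z;\tau_i')-g_i(z;\tau_i).
\end{equation}
The surplus of $z$ is $W(z;\tau)=\sum_i g_i(z;\tau_i)$. The \emph{loss} of a rule $f:\cT\to Z$ is
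\[
\sup_\tau\Big[\max_{z\in Z}W(z;\tau)-W(f(\tau);\tau)\Big].
\]
When every buyer must be assigned, so that $f:\cT\to Z_N$, the maximum is taken over $Z_N$.

\section{Assigning Every Buyer}

\subsection{Preliminaries}

\head{Definition 2} A rule $f$ with range $R$ is an \emph{affine maximizer} if there are $\lambda\in\Delta(N)$ and $\kappa:R\to\R$ such that, for every $\tau$,
\[
f(\tau)\in\argmax_{z\in R}\Big[\sum_i\lambda_i g_i(z;\tau_i)+\kappa(z)\Big].
\]

An affine maximizer that breaks ties in a fixed order is implementable. A buyer with $\lambda_i>0$ is paid the other terms of the objective divided by $\lambda_i$, and a buyer with $\lambda_i=0$ has no influence.

Without externalities there are other implementable onto rules. Let $m=n$, give each buyer an object, and run top trading cycles on the rankings induced by the valuations, with ties broken in a fixed order. Zero transfers implement this rule, and its range is $Z_N$. It is not an affine maximizer. A buyer with positive weight could obtain any object by valuing it highly enough, whereas here nobody can obtain an object whose owner ranks it first.

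\head{Definition 3} Two full matchings $a$ and $y$ are \emph{disjoint} if $a(i)\ne y(i)$ for every $i$. A set of full matchings is \emph{rich} if each member is disjoint from at least two other members.

\medskip
If $m\ge3$, then $Z_N$ is rich: shift the labels of the objects cyclically by one place and by two places.

\subsection{The Main Result}

\head{Theorem 1} Let valuations be unbounded and let $0<\varepsilon\le\infty$. Every implementable rule $f:\cT\to Z_N$ with a rich range is an affine maximizer. In particular, if $m\ge3$, every implementable rule with range $Z_N$ is an affine maximizer.

\medskip
The proof is in Section 6. It has three steps.

\step{Step 1} Fix a profile and let $S$ be the set of matchings chosen arbitrarily near it. Because of the externalities, any small affine function of $z$ can be added to all buyers' payoffs at once. Along such changes the rule behaves like a single buyer facing prices. For each edge of the convex hull of $S$, the price difference depends locally only on the buyers' payoff differences along that edge.

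\step{Step 2} The two-dimensional faces of this polytope are triangles and parallelograms, and price differences sum to zero around each. The resulting functional equations leave two possibilities. Either the rule is an affine maximizer near the profile, or the tie persists on a whole affine slice of the type space. If the first holds everywhere, the local weights agree and the rule is an affine maximizer.

\step{Step 3} A rich range rules out a persistent tie, because the buyers can force another matching by raising their valuations for its objects.

\medskip
The theorem has the following consequence for exchange.

\head{Corollary 1} Let $m=n\ge3$, let valuations be unbounded, let $0<\varepsilon\le\infty$, and fix an initial allocation $z^0\in Z_N$. Suppose that $x$ implements a rule $f$ with range $Z_N$, and that for some constant $K$,
\begin{equation}\label{ir}
g_i(f(\tau);\tau_i)+x_i(\tau)\ge g_i(z^0;\tau_i)-K\quad\text{for all $i$ and $\tau$.}
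\end{equation}
Then $\sup_\tau\sum_i x_i(\tau)=\infty$.

\medskip
Without externalities, top trading cycles satisfies (\ref{ir}) with $K=0$ and $x=0$.

\subsection{Remarks}

Three objects are needed. If $n=m=2$, the rule that swaps the objects exactly when both buyers prefer the swap is implementable and onto, and it is not an affine maximizer.

Roberts' theorem for $k\ge3$ outcomes is the case of Theorem 1 in which the range consists of $k$ mutually disjoint matchings. Payoffs on such a range are unrestricted.

Theorem 1 remains true if externality costs range over $[0,\varepsilon)$, so it also constrains the rule at profiles with no externalities. We verify this at the end of Section 6.2.

\section{Bounded Valuations and Unassigned Buyers}

Suppose first that valuations are bounded and $\varepsilon<\infty$. A buyer's payoff from a full matching then ranges over an open interval of length
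\[
\Gamma=M+(n-1)\varepsilon.
\]
A constant rule has loss $n\Gamma$. The bounds of DMP correspond to $\varepsilon=M$.

\head{Theorem 2} Let $m\ge4$, let valuations be bounded, and let $0<\varepsilon<\infty$.

(i) Every implementable rule $f:\cT\to Z_N$ with loss less than $\lceil n/2\rceil\Gamma$ is an affine maximizer.

(ii) For every $\eta>0$ there is an implementable rule $f:\cT\to Z_N$ with loss at most $\lceil n/2\rceil\Gamma+\eta$ that is not an affine maximizer.

\medskip
Now let valuations be unbounded and allow every matching in $Z$. New rules appear. Use VCG with pivot transfers unless all of buyer 1's valuations are negative. In that event leave him unassigned with zero transfer, as VCG would, and maximize the surplus of the others plus an arbitrary bounded function $\kappa(z;\tau_1)$. Buyer 1's payoff from each report is the same as under VCG, and the others can be given Groves transfers. So this rule is implementable, it has finite loss, and it can depend in a complicated way on the report of a loser. The next result says that the reports of winners cannot be used like this.

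\head{Theorem 3} Let $m\ge3$, let valuations be unbounded, and let $0<\varepsilon\le\infty$. Let $f:\cT\to Z$ be implementable with finite loss. For each nonempty $I\subseteq N$ and each profile $\tau_{-I}$ of the other buyers, there are a set $R\subseteq Z_I$ and a function $\kappa:R\to\R$ such that, for all $\tau_I$,
\[
f(\tau)\in Z_I\quad\Longrightarrow\quad f(\tau)\in\argmax_{z\in R}\Big[\sum_{i\in I}g_i(z;\tau_i)+\kappa(z)\Big].
\]
Every assignment of distinct objects to the buyers in $I$ extends to a member of $R$. In particular, $R=Z_N$ when $I=N$.

\section{Proof of Theorem 1}

\subsection{Preparatory Lemmas}

We work in a setting that serves all three theorems. Fix a nonempty set $I\subseteq N$ of buyers who report, and let $A=Z_I$. In Sections 6.1 and 6.2, $\cT=\prod_{i\in I}\cT_i$, and $f:\cT\to A$ is a monotone rule with range $R$. Weights lie in $\Delta(I)$, and ``disjoint'' and ``rich'' refer only to the objects of the buyers in $I$. In this subsection valuations may be bounded or unbounded.

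A type of buyer $i\in I$ induces a payoff function $w_i=g_i(\cdot;\tau_i)\in\R^A$. Call the sets $\{z\in A:z(i)=j\}$ the \emph{blocks} of $i$. Let $L\subseteq\R^A$ be the space of affine functions of the array $z$. Let $V_i$ be the space of functions that agree on each block of $i$ with some member of $L$. Row $i$ and column $j$ are constant on the block of $j$, so the linear map $\tau_i\mapsto w_i$, defined for all real parameters, has image $V_i$. Hence this map is open, and the image $T_i$ of $\cT_i$ is open and convex in $V_i$. Note that $L\subseteq V_i$.

Let $T=\prod_{i\in I}T_i$. For $w\in T$ and $\ell\in L$, write $w+\ell$ for $(w_i+\ell)_{i\in I}$. Define
\[
e^z(y)=-\sum_{p,q}|y_{pq}-z_{pq}|,\qquad d_{ab}(w)=\big(w_i(a)-w_i(b)\big)_{i\in I}\in\R^I.
\]
Since matchings have entries in $\{0,1\}$, the function $e^z$ belongs to $L$. Its unique maximizer is $z$. We say that $h=(h_i)_{i\in I}$ \emph{favors $z$ on $S$} if $h_i(z)\ge h_i(y)$ for all $i\in I$ and $y\in S\setminus\{z\}$. It does so \emph{strictly} if all these inequalities are strict.

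Let $F(w)$ be the set of $z$ such that $w$ is a limit of payoff profiles induced by members of $f^{-1}(z)$. If $\tau$ induces $w$, then $f(\tau)\in F(w)\subseteq R$. Each set $\{w:z\in F(w)\}$ is closed in $T$. Therefore $F(w')\subseteq F(w)$ for all $w'$ near $w$.

We use the following theorem of \citet{sy}. Let $A$ be finite, let $X\subseteq\R^A$ be convex, and let $\varphi:X\to A$ satisfy $(\ell'-\ell)(\varphi(\ell'))\ge(\ell'-\ell)(\varphi(\ell))$ for all $\ell,\ell'\in X$. Then there are numbers $\Phi_z$, for $z\in\varphi(X)$, such that $\varphi(\ell)$ maximizes $\ell(z)+\Phi_z$ over $\varphi(X)$ for every $\ell\in X$.

\head{Lemma A} Let $w,w'\in T$.

(i) Suppose that $w$ and $w'$ lie in an open product set $B\subseteq T$ on which $F\subseteq S$. If $z\in F(w)$ and $w'-w$ strictly favors $z$ on $S$, then $F(w')=\{z\}$. In particular, $z\in F(w)$ implies $F(w+\delta e^z)=\{z\}$ for small $\delta>0$.

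(ii) Suppose that $w'-w$ favors $z$ on $A$. If $z\in F(w)$, then $z\in F(w')$. If $F(w)=\{z\}$, then $F(w')=\{z\}$.

(iii) There are a set $A(w)\subseteq A$ and numbers $\Phi_z(w)$ such that, for all $\ell\in L$ with $w+\ell\in T$,
\begin{equation}\label{price}
F(w+\ell)=\argmax_{z\in A(w)}\,[\ell(z)+\Phi_z(w)].
\end{equation}

\head{Proof} (i) Take $\tau$ with $f(\tau)=z$ that induces a point near $w$, and any $\tau'$ that induces a point near $w'$. The difference of the induced points still strictly favors $z$ on $S$. Pass from $\tau$ to $\tau'$ one buyer at a time. The induced points stay in $B$, so the outcomes stay in $S$, and by (\ref{mon}) each of them is $z$. For the last claim take $B=T$ and $S=A$.

(ii) If $z\in F(w)$, then (i) gives $F(w'+\delta e^z)=\{z\}$, and we let $\delta\to0$. If $F(w)=\{z\}$, then $F(w-\delta e^z)=\{z\}$ for small $\delta>0$, and we apply (i) to this point and $w'$.

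(iii) For each $i$, select one type inducing each element of $T_i$. Let $\varphi(\ell)$ be the outcome at the types selected for $w+\ell$, on the convex set $X=\{\ell\in L:w+\ell\in T\}$. Pass from $w+\ell$ to $w+\ell'$ one buyer at a time. By (\ref{mon}), the value of $\ell'-\ell$ at the outcome never falls. So the Saks--Yu theorem applies. Put $A(w)=\varphi(X)$.

If $z\in F(w+\ell)$, then $\varphi(\ell+\delta e^z)=z$ for small $\delta>0$ by (i). Letting $\delta\to0$ shows that $z$ is a maximizer in (\ref{price}). Conversely, a maximizer $z$ at $\ell$ is the unique maximizer at $\ell+\delta e^z$. It is chosen there, so $z\in F(w+\ell)$.\done

For Lemmas B, C and D, fix $w^\circ\in T$ such that $S=F(w^\circ)$ has at least two elements. Let $P$ be the convex hull of $S$. Its vertices are exactly the elements of $S$.

Fix a small $\delta>0$. For all $w$ near enough to $w^\circ$ and all $z\in S$, we have $F(w+\delta e^z)=\{z\}$. By (\ref{price}), $S\subseteq A(w)$ and $|\Phi_a(w)-\Phi_b(w)|\le2n\delta$ for $a,b\in S$. Since $\delta$ can be arbitrarily small, the functions
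\[
D_{ab}(w)=\Phi_a(w)-\Phi_b(w),\qquad a,b\in S,
\]
are defined on an open neighborhood $U$ of $w^\circ$, vanish at $w^\circ$, and are continuous at $w^\circ$. After shrinking $U$, we have for all $w\in U$ and all $\ell$ in a fixed neighborhood of zero in $L$,
\begin{equation}\label{local}
F(w+\ell)=\argmax_{z\in S}\,[\ell(z)+\Phi_z(w)].
\end{equation}

\head{Lemma B} Let $a,b\in S$ be distinct and let $D_{ab}$ be continuous at $w^1\in U$. Suppose that $F(w^1+\ell)=\{a,b\}$ for some $\ell\in L$. Then, for $w$ near $w^1$,
\[
D_{ab}(w)-D_{ab}(w^1)=G\big(d_{ab}(w-w^1)\big),
\]
where $G$ is a continuous function defined near $0\in\R^I$ that satisfies $\min_i x_i\le G(x)\le\max_i x_i$.

\head{Proof} Choose $k\in L$ with $k(a)-k(b)=1$, and put
\[
\hat w=w+\ell-[D_{ab}(w)-D_{ab}(w^1)]k.
\]
For $w$ near $w^1$, the point $\hat w$ lies in an open product neighborhood of $w^1+\ell$ on which $F\subseteq\{a,b\}$. Since $\ell(a)-\ell(b)+D_{ab}(w^1)=0$, formula (\ref{price}) for $w$ gives $a$ and $b$ equal scores at $\hat w$. Hence $F(\hat w)=\{a,b\}$.

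Now take $w$ and $w'$ near $w^1$. By Lemma A(i), the vector
\[
d_{ab}(\hat w'-\hat w)=d_{ab}(w'-w)-[D_{ab}(w')-D_{ab}(w)](1,\dots,1)
\]
is neither strictly positive nor strictly negative. So $D_{ab}(w')-D_{ab}(w)$ lies between the smallest and the largest coordinate of $d_{ab}(w'-w)$. Since $d_{ab}$ is a linear map onto $\R^I$, the lemma follows.\done

If $\{a,b\}$ is an edge of $P$, some small $\ell\in L$ is maximized over $S$ exactly at $a$ and $b$. By (\ref{local}), Lemma B applies with $w^1=w^\circ$. We call the resulting function $G_{ab}$ an \emph{edge function}. All statements about edge functions refer to a sufficiently small neighborhood of zero. If $G_{ab}$ is linear, its slope belongs to $\Delta(I)$ and equals that of $G_{ba}$. The graph of $P$ is connected, so after shrinking $U$ again, every $D_{ab}$ with $a,b\in S$ is continuous on $U$.

We need a standard fact about Cauchy's equation. Suppose that continuous functions $G_1,G_2,G_3$ vanish at zero and satisfy
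\begin{equation}\label{cauchy}
G_1(x)+G_2(x')=G_3(x+x')
\end{equation}
for all small $x,x'\in\R^I$. Setting $x$ or $x'$ to zero shows that they coincide near zero. They are then additive, and hence linear, near zero.

\head{Lemma C} Let $Q$ be a two-dimensional face of $P$ on whose vertices the object of buyer $i\in I$ is not constant. Then exactly one of the following holds.

(a) No edge function of $Q$ depends on coordinate $i$.

(b) The edge functions of $Q$ are linear with a common slope $\lambda$, and $\lambda_i>0$.

\head{Proof} Some pair of coordinates is injective on the plane of $Q$, and it maps the vertices into $\{0,1\}^2$. So $Q$ is a triangle or a parallelogram.

Suppose that $Q$ is a triangle with vertices $a,b,y$. Members of $L$ take arbitrary values on these vertices. The identity $D_{ab}+D_{by}=D_{ay}$ therefore gives (\ref{cauchy}) for $G_{ab},G_{by},G_{ay}$. These functions are linear with a common slope $\lambda$, and (a) or (b) holds according as $\lambda_i=0$ or $\lambda_i>0$.

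Suppose that $Q$ is a parallelogram, with vertices labeled so that $z^{00}+z^{11}=z^{10}+z^{01}$. For $j=z^{11}(i)$, the coordinate $z_{ij}$ is not constant on the vertices, so it equals one on exactly two of them. Multiplying it by a suitable member of $L$ gives $\psi\in V_i$ that equals one at $z^{11}$ and zero at the other three vertices.

Take $k_1,k_2\in L$ whose values at $z^{\alpha\beta}$ are $\alpha$ and $\beta$ respectively. For small $x,x'\in\R^I$ and $s\in\R$, form $w(x,x',s)$ from $w^\circ$ by adding $x_pk_1+x_p'k_2$ to the payoff function of each $p\in I$, and adding a further $s\psi$ to that of $i$. Let $G_1,G_2,G_1',G_2'$ be the edge functions of the ordered pairs $(z^{10},z^{00})$, $(z^{01},z^{00})$, $(z^{11},z^{01})$ and $(z^{11},z^{10})$. Let $\iota\in\R^I$ be the $i$th unit vector. Going around $Q$ in the two directions gives
\begin{equation}\label{square}
D_{z^{11}z^{00}}(w(x,x',s))=G_1(x)+G_2'(x'+s\iota)=G_2(x')+G_1'(x+s\iota).
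\end{equation}
Taking $s=0$ and one of $x,x'$ equal to zero shows that $G_1'=G_1$ and $G_2'=G_2$. Hence
\[
G_1(x+s\iota)-G_1(x)=G_2(x'+s\iota)-G_2(x').
\]
Both sides therefore depend on $s$ alone. As a function of $s$ their common value is additive and continuous, so it equals $\mu s$ for some $\mu$. The bounds in Lemma B give $\mu\ge0$. If $\mu=0$, then (a) holds.

Let $\mu>0$. Fix a small $\ell_0\in L$ that is maximized over $S$ exactly at the vertices of $Q$. For $s>0$ put
\[
w^1=w(0,0,s),\qquad \ell=\ell_0-\tfrac{\mu s}{2}(k_1+k_2).
\]
In (\ref{local}) at $w^1+\ell$, the scores of $z^{00},z^{10},z^{01},z^{11}$ are, up to a common constant,
\[
0,\quad-\mu s/2,\quad-\mu s/2,\quad0.
\]
Fix $s$ so small that all other elements of $S$ score below $z^{00}$. Then $F(w^1+\ell)=\{z^{00},z^{11}\}$, and Lemma B applies to this diagonal at $w^1$. Together with (\ref{square}), it gives $G_1(x)+G_2(x')=G(x+x')$ for small $x,x'$. So $G_1$ and $G_2$ are linear with a common slope, whose $i$th coordinate is $\mu$. This is (b).\done

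Call a point $\bar w\in T$ \emph{regular} if there is $\lambda\in\Delta(I)$ such that, for all $w$ near $\bar w$,
\begin{equation}\label{reg}
F(w)=\argmax_{z\in F(\bar w)}\sum_{i\in I}\lambda_i(w_i-\bar w_i)(z).
\end{equation}
A point at which $F$ is a singleton is regular. All points near a regular point are regular with the same $\lambda$, so the irregular points form a closed subset of $T$.

For $S\subseteq A$ with $|S|\ge2$, define
\[
J(S)=\begin{cases}I&\text{if }|S|=2,\\ \{i\in I: z(i)\text{ is the same for all }z\in S\}&\text{if }|S|\ge3,\end{cases}
\]
and let
\[
H(S)=\Big\{h\in\prod_{i\in I}V_i:\ h_i\text{ is constant on $S$ for every }i\in J(S)\Big\}.
\]

\head{Lemma D} If $w^\circ$ is irregular, then $F(w+h)=F(w)$ for all $w$ near $w^\circ$ and all small $h\in H(S)$.

\head{Proof} We claim that no edge function depends on a coordinate $i\in I\setminus J(S)$. Given such an $i$, we have $|S|\ge3$, so $P$ has dimension at least two. Choose $j$ such that $z_{ij}$ is not constant on $S$. Call a face of $P$ \emph{crossing} if $z_{ij}$ is not constant on it.

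The hyperplane $z_{ij}=1/2$ contains no vertex of $P$. The vertices and edges of its intersection with $P$ correspond to the crossing edges and the crossing two-dimensional faces of $P$. The graph of a polytope is connected. So any two crossing two-dimensional faces are joined by a chain of such faces in which consecutive members share an edge. By Lemma C, either all of them satisfy (a), or all satisfy (b) with the same $\lambda$.

Every edge of $P$ lies in a crossing two-dimensional face. This is clear for a crossing edge. Any other edge lies in one of the proper faces $z_{ij}=0$ and $z_{ij}=1$. The two-dimensional faces containing an edge affinely span $P$, so one of them is not contained in that proper face, and it is crossing.

In case (b), therefore, $D_{ab}(w)=\lambda\cdot d_{ab}(w-w^\circ)$ near $w^\circ$ for every edge, and hence for all $a,b\in S$. By (\ref{local}), $w^\circ$ would be regular. So (a) holds, and the claim is proved.

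A change $h\in H(S)$ does not alter the coordinates in $J(S)$ of any $d_{ab}$ with $a,b\in S$. By the claim, a small such change alters no $D_{ab}$ near $w^\circ$. Now apply (\ref{local}) with $\ell=0$.\done

\head{Lemma E} If every point of $T$ is regular, then $f$ is an affine maximizer.

\head{Proof} We may assume that $|R|\ge2$.

\step{Part 1} If $|F(\bar w)|\ge2$, the vector $\lambda$ in (\ref{reg}) is unique. Indeed, take $\ell\in L$ that is not constant on $F(\bar w)$. For small $x\in\R^I$, the value of $F$ at $(\bar w_i+x_i\ell)_{i\in I}$ determines the sign of $\lambda\cdot x$, and these signs determine $\lambda\in\Delta(I)$. It follows that $\lambda$ is locally constant on $\{w:|F(w)|\ge2\}$.

\step{Part 2} Fix $a\in R$. Let $C$ be the closed set of type profiles whose induced $w$ satisfies $a\in F(w)$. By Lemma A(i) and openness of the map from types to payoffs, the interior of $C$ consists of the profiles with $F(w)=\{a\}$. So its boundary consists of those with $a\in F(w)$ and $|F(w)|\ge2$. Both $C$ and its complement are nonempty.

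Identify each coordinate interval of $\cT$ with $\R$ by a homeomorphism. Take it to be increasing for the valuations $u_{i,a(i)}$ and for the externality costs not incurred at $a$, and decreasing for all other coordinates. An increase in the new coordinates favors $a$ on $A$. By Lemma A(ii), $C$ is closed under such increases. Each line parallel to $(1,\dots,1)$ therefore meets $C$ in a closed half-line, whose endpoint is a Lipschitz function of the line. The boundary of $C$ is the graph of this function, so it is connected.

By Part 1, $\lambda$ takes a single value $\lambda^a$ on this boundary. If $a,b\in F(w)$, then $\lambda^a=\lambda^b$. The map that sends $w$ to $\lambda^z$ for $z\in F(w)$ is thus well defined. It is locally constant on the connected set $T$. So one $\lambda$ serves in (\ref{reg}) at every point.

\step{Part 3} On a small ball around each $\bar w$, consider the convex function
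\[
\Psi_{\bar w}(w)=\max_{z\in F(\bar w)}\sum_i\lambda_i(w_i-\bar w_i)(z).
\]
By (\ref{reg}), its one-sided derivative at $w$ in direction $h$ is $\max_{z\in F(w)}\sum_i\lambda_ih_i(z)$, which does not involve $\bar w$. So two such functions differ by a constant where their balls overlap. As $T$ is convex, and hence simply connected, there is $\Psi:T\to\R$ that agrees locally with each of them up to a constant. It is locally convex, and hence convex.

If $z\in F(\bar w)$, the linear function $w\mapsto\sum_i\lambda_iw_i(z)$ is a subgradient of $\Psi$ at $\bar w$. So, for $z\in R$, the infimum
\[
\kappa(z)=\inf_{w\in T}\Big[\Psi(w)-\sum_i\lambda_iw_i(z)\Big]
\]
is attained at every $\bar w$ with $z\in F(\bar w)$. Thus $\Psi(w)\ge\sum_i\lambda_iw_i(z)+\kappa(z)$ for all $z\in R$, with equality for $z\in F(w)$.\done

\head{Lemma F} If $f$ is not an affine maximizer, there are $w^\circ\in T$ and $S\subseteq R$ with $|S|\ge2$ such that $F(w)=S$ for every $w\in T\cap(w^\circ+H(S))$.

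\head{Proof} By Lemma E, irregular points exist. Choose one, $w^\circ$, at which $|F|$ is largest among irregular points, and let $S=F(w^\circ)$. Let $Y$ be the set of irregular points $w$ in the convex set $T\cap(w^\circ+H(S))$ that satisfy $F(w)=S$.

A limit in $T$ of points of $Y$ is irregular and has $F\supseteq S$. By the choice of $w^\circ$ it has $F=S$. So $Y$ is relatively closed. At any point of $Y$, Lemma D shows that small translations in $H(S)$ preserve $F$ on a neighborhood, and so they preserve irregularity. Hence $Y$ is relatively open. It is nonempty, so it is the whole convex set.\done

\subsection{Proof of Theorem 1}

We prove the following statement in the setting of Section 6.1. Theorem 1 is the case $I=N$.

\medskip
\noindent$(\ast)$ \emph{With unbounded valuations, a monotone rule $f:\cT\to Z_I$ with a rich range is an affine maximizer.}

\medskip
Suppose not, and take $w^\circ$ and $S$ from Lemma F. Choose distinct $a,b\in S$. By richness there is $y\in R$ that is disjoint from $a$ and different from $b$. By Lemma A(i) there is $w^y\in T$ with $F(w^y)=\{y\}$. For $t\in\R^I$ define
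\[
w_i^t(z)=\begin{cases}w_i^y(z)+t_i&\text{if }z(i)=y(i),\\ w_i^\circ(z)&\text{otherwise.}\end{cases}
\]
Different blocks are governed by different parameters, and $t_i$ only shifts a valuation. Hence $w^t\in T$. When all the $t_i$ are large, $w^t-w^y$ favors $y$ on $A$, and Lemma A(ii) gives
\begin{equation}\label{force}
F(w^t)=\{y\}.
\end{equation}

Suppose that $|S|\ge3$. For $i\in J(S)$, every $z\in S$ has $z(i)=a(i)\ne y(i)$. So $w^t-w^\circ\in H(S)$ and $F(w^t)=S$ for all $t$, contrary to (\ref{force}).

Suppose that $S=\{a,b\}$. Let $I'=\{i\in I:b(i)=y(i)\}$, and for $i\in I'$ put $t_i^\circ=w_i^\circ(b)-w_i^y(b)$. If $t_i=t_i^\circ$ for all $i\in I'$, then $w^t$ agrees with $w^\circ$ at $a$ and $b$, whatever the other $t_i$ are. In that case $b\in F(w^t)$. Raising $t_i$ for $i\in I'$ favors $b$ on $A$. By Lemma A(ii), $b\in F(w^t)$ whenever all the $t_i$ are large. This contradicts (\ref{force}).\done

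Now let $I=N$ and allow externality costs in $[0,\varepsilon)$. Define $F$ from the restriction of $f$ to strictly positive costs. Adding a small $\delta>0$ to all of a buyer's costs and $(n-1)\delta$ to all his valuations does not change his payoffs on $Z_N$. So every profile $\tau$ still induces a point $w\in T$. Let $z=f(\tau)$. Changing one buyer at a time, as in Lemma A(i), shows that $z$ is chosen at every profile inducing $w+\delta e^z$. Hence $z\in F(w)$. The restriction therefore has the same range as $f$, and by continuity $z$ maximizes the same affine objective.

\subsection{Proof of Corollary 1}

By Theorem 1, $f$ is an affine maximizer over $Z_N$ with some $(\lambda,\kappa)$. Label the objects so that $z^0(i)=i$, and let $a(i)=i+1$ modulo $n$.

Suppose that $\lambda_i=0$. Take a profile at which $a$ is chosen and add a small positive multiple of $e^a$ to all payoff functions. Then $a$ is the unique maximizer whatever $i$ reports, so $i$'s transfer does not depend on his report. Letting $u_{ii}\to\infty$ contradicts (\ref{ir}). Thus $\lambda_{\min}=\min_i\lambda_i>0$.

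Fix the externality costs. For $s>0$, let $u_{ii}=0$ and $u_{i,a(i)}=s$, and let all other valuations be $-s/\lambda_{\min}$. Below, $O(1)$ denotes terms bounded independently of $s$ and $r$. Fix $i$ and replace $u_{ii}$ by $r$. Let $\pi_i(r)$ be his payoff including the transfer, and let $\Omega_i(r)$ be the maximum of the affine objective. Both $\pi_i$ and $\Omega_i/\lambda_i$ are convex in $r$, and the indicator that $i$ keeps his object is a subgradient of both. So they differ by a constant.

For $r$ large relative to $s$, buyer $i$ keeps his object. Any matching in which he does so is either $z^0$ or gives some buyer an object of value $-s/\lambda_{\min}$. Hence $\Omega_i(r)\le\lambda_ir+O(1)$. Also $\pi_i(r)\ge r-O(1)$ by (\ref{ir}), and $\Omega_i(0)\ge s-O(1)$ because $a$ is available. Therefore $\pi_i(0)\ge s/\lambda_i-O(1)$.

Since $\sum_i1/\lambda_i\ge n^2$, the buyers' payoffs at this profile sum to at least $n^2s-O(1)$. Surplus is at most $ns$. So $\sum_ix_i\ge(n^2-n)s-O(1)$, which is unbounded.\done

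\section{Proof of Theorem 2}

\subsection{Preliminaries}

Add $(n-1)\varepsilon$ to every buyer's payoff. This affects neither incentives nor loss. Buyer $i$'s payoff from a full matching $z$ is then the sum of $n$ positive \emph{terms}: the valuation $u_{i,z(i)}\in(0,M)$ and, for each $p\ne i$, the number $\varepsilon-c_{i,z(i)}^{p,z(p)}\in(0,\varepsilon)$. Payoffs lie in $(0,\Gamma)$. Distinct terms can be varied independently, and matchings that give $i$ different objects share none of his terms.

By continuity, if $\tau$ induces $w$ and $z\in F(w)$, then $W(y;\tau)-W(z;\tau)$ is at most the loss of $f$ for every $y\in Z_N$.

\subsection{Proof of part (i)}

Suppose that $f$ is implementable and is not an affine maximizer. Take $w^\circ$ and $S$ from Lemma F, with $I=N$, and start from a type profile that induces $w^\circ$. We change it within $w^\circ+H(S)$, so that $F$ remains equal to $S$.

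\step{Case 1} $|S|\ge3$. Let $k=n-|J(S)|$. Choose $a\in S$ and a full matching $y$ disjoint from $a$. Raise all terms of $y$ close to their upper bounds. For $i\notin J(S)$, lower all of $i$'s terms of $a$ close to zero. For $i\in J(S)$, lower close to zero his valuation of $a(i)$ and his terms of $a$ that concern the other buyers in $J(S)$. The latter terms are common to all members of $S$, so the total change lies in $H(S)$.

Now $W(y)$ is arbitrarily close to $n\Gamma$. Up to an arbitrarily small error, $W(a)$ is at most
\[
k(n-k)\varepsilon\le\lfloor n/2\rfloor(n-1)\varepsilon\le\lfloor n/2\rfloor\Gamma.
\]
So the loss is at least $\lceil n/2\rceil\Gamma$.

\step{Case 2} $S=\{a,b\}$. There is a full matching $y$ disjoint from both $a$ and $b$. Indeed, each buyer has at least $m-2\ge2$ objects other than $a(i)$ and $b(i)$. Each object is forbidden to at most two buyers, so any three buyers together have access to all $m\ge n$ objects. Thus Hall's condition holds.

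Let $d=d_{ab}(w^\circ)$. Exchanging $a$ and $b$ if necessary, assume that $d_i\ge0$ for at least $\lceil n/2\rceil$ buyers. For each such buyer, let $\alpha_i>0$ be the sum of his terms that belong to $a$ and not to $b$, and let $\beta_i>0$ be the sum of those that belong to $b$ and not to $a$. Then $d_i=\alpha_i-\beta_i$. For small $\delta>0$, multiply all his terms of $b$ by $\delta$, and multiply his remaining terms of $a$ by $(d_i+\delta\beta_i)/\alpha_i\in(0,1)$. This preserves $d_i$ and leaves his payoff from $b$ below $\delta\Gamma$. Finally, raise all buyers' terms of $y$ close to their upper bounds, which also preserves $d$.

Now $W(y)$ is arbitrarily close to $n\Gamma$, and $W(b)\le\lfloor n/2\rfloor\Gamma+n\delta\Gamma$. Again the loss is at least $\lceil n/2\rceil\Gamma$.\done

\subsection{Proof of part (ii)}

As in the example presented by \citet{ms}, we bend the boundary between two outcomes where no third outcome competes.

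Choose disjoint full matchings $a$ and $b$, and split $N$ into sets $K$ and $K'$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. The difference $d_i=g_i(a;\tau_i)-g_i(b;\tau_i)$ ranges over $(-\Gamma,\Gamma)$. For small $\delta>0$, let $O=\prod_iO_i$, where $O_i=(\Gamma-\delta,\Gamma)$ for $i\in K$ and $O_i=(-\Gamma,-\Gamma+\delta)$ for $i\in K'$. The hyperplane
\[
E=\Big\{d\in\R^n:\sum_id_i=(|K|-|K'|)\Gamma\Big\}
\]
meets $O$ at some point $d^\circ$. Choose a smooth $\beta:\R^n\to[0,\delta]$ with compact support in $O$, with $\beta(d^\circ)>0$, and with partial derivatives less than one in absolute value.

Give $a$ the score $W(a)+|K'|\Gamma+n\delta+\beta(d)$ and give $b$ the score $W(b)+|K|\Gamma+n\delta$. Give every other full matching $z$ the score $W(z)$. Let $f$ maximize the score, breaking ties in a fixed order. Its loss is at most $\lceil n/2\rceil\Gamma+(n+1)\delta$.

To see that $f$ is implementable, fix $i$ and the other reports. If $d_p\notin O_p$ for some $p\ne i$, then $\beta=0$ whatever $i$ reports, and Groves transfers work. Otherwise, consider the one of $K$ and $K'$ that does not contain $i$. If it is $K$, then $W(a)>|K|(\Gamma-\delta)$. If it is $K'$, then $W(b)>|K'|(\Gamma-\delta)$. In either case one of $a$ and $b$ scores more than $n\Gamma$, so the outcome is $a$ or $b$ whatever $i$ reports. The score of $a$ minus that of $b$ is
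\[
\sigma(d)=\sum_pd_p-(|K|-|K'|)\Gamma+\beta(d),
\]
which is strictly increasing in $d_i$. So $i$ faces a threshold in $d_i$, and a posted price implements the rule for him.

If $f$ were an affine maximizer, the zeros of $\sigma$ in $O$ would lie in one hyperplane $\lambda\cdot d=\kappa(b)-\kappa(a)$. These zeros include the nonempty relatively open part of $E\cap O$ outside the support of $\beta$, so that hyperplane would be $E$. But $\sigma$ is positive at $d^\circ$, and it becomes negative along the ray $d^\circ-t(1,\dots,1)$, $t>0$, before the ray leaves $O$. This gives a zero outside $E$.\done

\section{Proof of Theorem 3}

Fix $I$ and $\tau_{-I}$, and suppress $\tau_{-I}$ from the notation. Let $\tau+t$ denote the profile in which $t$ is added to every valuation of every buyer in $I$. At $\tau+t$, a matching outside $Z_I$ loses at least $t$ minus a constant that depends on $\tau$. Since the loss of $f$ is finite, $f(\tau+t)\in Z_I$ for all large $t$.

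\step{Part 1} By Tychonoff's theorem, the maps $\tau\mapsto f(\tau+t)$, $t=1,2,\dots$, have a cluster point $\bar f$ in the product topology. On any finite set of profiles, $\bar f$ agrees with infinitely many of these maps. So $\bar f$ takes values in $Z_I$. It is monotone, because adding $t$ to two types does not change the difference of their payoff functions. Let $R$ be its range.

\step{Part 2} Suppose that $f(\tau)=z\in Z_I$. We show that $\bar f$ chooses $z$ at profiles arbitrarily close to $\tau$. For small $\delta>0$, form $\tau^\delta$ as follows. For each $i\in I$, raise $u_{i,z(i)}$ by $n\delta$. Lower $c_{i,z(i)}^{pq}$ by $\delta$ if $z_{pq}=1$, and raise it by $\delta$ if $z_{pq}=0$. The change in $i$'s payoff from $y\in Z$ is
\[
\delta\,y_{i,z(i)}\Big[n+\sum_{p\ne i}\sum_{q\ne z(i)}(2z_{pq}-1)y_{pq}\Big].
\]
This has the unique maximizer $y=z$ on $Z$. The same is true after $t\ge0$ is added at every matching that assigns $i$. Applying (\ref{mon}) one buyer at a time gives $f(\tau^\delta+t)=z$ for all $t\ge0$. Hence $\bar f(\tau^\delta)=z$.

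\step{Part 3} Take any assignment of distinct objects to the buyers in $I$. If each of them raises his valuation for his designated object enough, finite loss forces $f$ to choose an extension of that assignment. By Part 2, this extension is in $R$. Since $m\ge3$, it follows that $R$ is rich. By statement $(\ast)$ of Section 6.2, $\bar f$ is an affine maximizer with some $\lambda\in\Delta(I)$ and $\kappa:R\to\R$. Letting $\delta\to0$ in Part 2 shows that $f(\tau)$ maximizes the same objective over $R$ whenever $f(\tau)\in Z_I$.

\step{Part 4} It remains to show that the weights are equal. Suppose that $\lambda_i>\lambda_k$, and choose $\gamma>1$ with $\lambda_i>\gamma\lambda_k$. Fix the externality costs. Let $u_{i1}=s$ and $u_{k1}=\gamma s$, and let all other valuations of the buyers in $I$ be zero. Then add $t$ so large that the outcome is in $Z_I$. For large $s$, Part 3 shows that the outcome gives object 1 to $i$. Exchanging the objects of $i$ and $k$ would raise surplus by $(\gamma-1)s$, up to a term bounded independently of $s$ and $t$. This contradicts finite loss. So the weights are equal, and multiplying the objective by $|I|$ completes the proof.\done

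\section{Discussion}

1. Externalities enter the local analysis twice. They allow the same affine function of $z$ to be added to every buyer's payoff, which produces the prices of Lemma A. They also let the harm from another match depend on the victim's own object. This supplies the function $\psi$ in Lemma C, which splits a parallelogram along a diagonal. Both uses involve only small perturbations, and this is why $\varepsilon$ can be arbitrarily small.

\medskip
2. Like DMP, we allow every match to affect every other. In applications, some pairs of firms or bands may be known not to interfere. Top trading cycles shows that Theorem 1 fails when no interference is possible. We have not determined which intermediate patterns of interference suffice.

\medskip
3. Theorem 2 requires every buyer to be assigned, and Theorem 3 requires unbounded valuations. We do not characterize the implementable rules when valuations are bounded and buyers may also be left out. Theorem 3 gives a necessary condition only, since incentive compatibility also links the objectives attached to different sets of winners.

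\medskip
4. All rules in this paper are deterministic. If a randomized mechanism must be truthful for every realization of its randomness, the theorems apply to each realization that meets their hypotheses. They do not cover mechanisms that are truthful only in expectation.

\end{document}
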